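# Does Exact Fairness Have a Price? Tight Bounds for Stateless Two-Miner Proof-of-Stake

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Tang, Cong, Lim and Xu (SIGMOD 2021) evaluate blockchain incentives by two criteria. *Expectational* fairness asks that a miner's expected fraction of the rewards equal her initial share. *Robust* fairness asks that this fraction have relative error at most $\varepsilon$ with probability $1-\delta$. They show that the proportional Proof-of-Stake lottery (ML-PoS) meets the first criterion, and meets the second if the block reward $w$ is of order $\varepsilon^2$ and the game is long enough.

We determine how far a different lottery can improve on this. We work in their model of two passive miners and a constant reward. We allow every *stateless* lottery, whose winning probabilities are arbitrary functions of the current stakes and the block height. Suppose that the lottery must serve all initial shares in $[\alpha,1-\alpha]$, where $\alpha\le1/5$, and may violate expectational fairness by at most $\beta\le\alpha^4$. Then the optimal error after $n$ blocks is

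$$\varepsilon=\Theta\Big(\frac{1/n+w}{\alpha}\sqrt{V\ln(1/\delta)}\Big),\qquad V=\min\Big\{\frac{\alpha}{1/n+w},\ \ln\frac1\beta\Big\},$$

provided that $e^{-cV}\le\delta\le1/10$ for an absolute constant $c>0$. In a long game with fixed $\alpha$ and $\delta$, exact expectational fairness thus forces an error of order $\sqrt w$. Any polynomially small bias permits order $w\sqrt{\ln(1/w)}$.

**Keywords:** Blockchain; Incentive; Fairness; PoS; Pólya urn

## 1 Introduction

### 1.1 Background

In a Proof-of-Stake (PoS) blockchain, the reward for a block becomes stake in later lotteries, so early luck has a lasting effect. Huang et al. [10] quantify this effect through expectational and robust fairness. They prove that ML-PoS, which selects proposers in proportion to current stake, is fair in expectation. They also prove that it is $(\varepsilon,\delta)$-fair for a miner of initial share $a$ whenever

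$$\frac1n+w\le\frac{2a^2\varepsilon^2}{\ln(2/\delta)}.\tag{1}$$

Their non-proportional example, the single-lottery protocol SL-PoS, ends in monopoly. They repair it by redesigning its waiting times so that it becomes proportional. The repaired protocol, FSL-PoS, still misses their robust fairness target. Their remaining remedies change the rewards, by shrinking, splitting, withholding or diluting them.

This leaves open whether a better *lottery* could do the job with the rewards unchanged. Expectational fairness does not settle the question by definition. It compares rewards only with the *initial* shares, and there are non-proportional lotteries that satisfy it exactly (Section 3.3).

### 1.2 Contributions

We answer the question for stateless lotteries with two passive miners and a constant reward. The answer depends on how precisely expectational fairness is enforced. Let $\beta$ be the permitted bias and $\alpha\le1/5$ the smallest share to be served. In the parameter range given in the abstract, and up to absolute constants, $(\varepsilon,\delta)$-fairness is achievable if and only if

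$$\frac1n+w\ \lesssim\ \max\left\{\frac{\alpha\varepsilon^2}{\ln(1/\delta)},\ \frac{\alpha\varepsilon}{\sqrt{\ln(1/\beta)\ln(1/\delta)}}\right\}.$$

Our results are the following.

1. **Rigidity.** If a stateless lottery is almost fair in expectation, it must treat a minority miner almost proportionally for an initial stretch of blocks. We assume no continuity, monotonicity or symmetry (Theorem 3.3).
2. **A better lottery.** We construct a stateless lottery, DL-PoS, with bias at most $\beta$. It replaces the $\varepsilon^2$ in (1) by $\varepsilon$, at the cost of a factor $\sqrt{\ln(1/\beta)}$ (Theorems 3.2 and 4.2).
3. **Matching lower bounds.** In the stated range, no stateless lottery with bias at most $\beta$ beats DL-PoS by more than a constant factor (Theorem 4.3). With zero bias, in long games with small rewards, ML-PoS is optimal within a factor that tends to $1$ as $\alpha\to0$ (Theorem 4.4).

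### 1.3 Organization

Section 2 describes the incentive models. Sections 3 and 4 treat expectational and robust fairness. Section 5 discusses the assumptions, Section 6 covers related work, and Section 7 concludes. Proofs are in Appendix A.

## 2 Incentive Models

### 2.1 Stateless PoS Incentive Model

We keep the assumptions of [10, Section 3.1]. Miners $A$ and $B$ start with stakes $a$ and $1-a$. Each block pays $w$ to its proposer, and this reward is staked at once. There is no inflation reward, and nobody deposits or withdraws stake.

We measure stake in units of $w$ and put $N=1/w$, which need not be an integer. After $t$ blocks the total stake is $N+t$. Miner $A$ then holds $X_t$, where $X_0=aN$, and her share is $Z_t=X_t/(N+t)$.

**Definition 2.1 (Stateless Lottery).** A stateless lottery is a sequence of functions $p_t\colon[0,N+t]\to[0,1]$, $t\ge0$. Conditionally on the past, $A$ wins block $t+1$ with probability $p_t(X_t)$. The functions may depend on all design parameters, but not on $a$.

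This covers ML-PoS, SL-PoS and FSL-PoS. It also covers every other waiting-time or tie-breaking rule that uses only the current stakes, the block height and fresh randomness.

Let $\lambda_{A,n}=(X_n-X_0)/n$ be $A$'s fraction of the first $n$ rewards. Put $R_n=(1/n+w)^{-1}$, so that $R_n\le\min\{n,N\}$. Then

$$\lambda_{A,n}-a=N(Z_n-a)/R_n.\tag{2}$$

Throughout, $0<\alpha\le1/5$, and a share $a$ is *admissible* if $a\in[\alpha,1-\alpha]$.

### 2.2 Multi-Lottery PoS Incentive Model

As in the analysis of [10], ML-PoS is the lottery $p_t(y)=y/(N+t)$. It is a Pólya urn [12]. The share $Z_t$ is a martingale with limit $\Theta\sim\mathrm{Beta}(aN,(1-a)N)$. Given $\Theta$, miner $A$ wins the blocks independently with probability $\Theta$.

**Lemma 2.2.** Under ML-PoS, for $0<h\le aN$,

$$\Pr\Big[\max_{i\le t}N|Z_i-a|\ge h\Big]\le2\exp\Big(-\frac{h^2}{4aR_t+h}\Big).$$

### 2.3 Dither-and-Lock PoS Incentive Model

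The *dither-and-lock* lottery (DL-PoS) runs ML-PoS for a short time. It then rounds $A$'s share to a fine grid and holds it there. No record of the grid point is needed, because it can be read off the current stake. The initial random phase makes the rounding error average out.

Let $0\le\beta\le\alpha^4$, and put $\tau=\lceil C_0\ln(1/\beta)/\alpha\rceil$ for a sufficiently large absolute constant $C_0$. If $\beta=0$ or $\tau>N$, DL-PoS is simply ML-PoS. Otherwise, the first $\tau$ blocks follow ML-PoS and the later blocks follow the rule below.

**Cells.** The fractional part $\rho$ of $X_t$ never changes, so we define the rule separately on each lattice $\rho+\mathbb Z$. Put $M=N+\tau$ and

$$y_j=\rho+3j,\qquad I_j=\{y_j-1,\,y_j,\,y_j+1\},\qquad\theta_j=y_j/M.$$

Let $J$ index the cells $I_j$ that meet $[\alpha N,M-\alpha N]$. For admissible $a$, the stake $X_\tau$ lies in one of these cells.

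**The quantile rule.** Let $\pi$ be a distribution on the lattice. The *quantile rule with speed* $u\in[0,1]$ moves the lowest mass $u$ of $\pi$ up by one. That is, a point $y$ in the support moves with probability

$$\min\Big\{1,\ \max\Big\{0,\ \frac{u-\pi(\{y':y'<y\})}{\pi(y)}\Big\}\Big\}.$$

For each $j\in J$, define an auxiliary Markov chain that starts at time $\tau$ from the uniform distribution on $I_j$. At time $t$ it has law $\pi_{j,t}$, and it takes a step by the quantile rule for $\pi_{j,t}$ with a speed $u_{j,t}$.

**The speeds.** Speed $\theta_j$ would hold the share near $\theta_j$. To control the bias, we correct this speed with a fixed filter. We write $\hat f(\xi)=\sum_kf(k)e^{-\mathrm ik\xi}$.

**Lemma 2.3.** There are $\xi_0\in(0,1/2)$ and a real, rapidly decaying sequence $\phi$ on $\mathbb Z$ such that

- $\hat\phi(\xi)=3/(1+2\cos\xi)$ for $|\xi|\le\xi_0$,
- $\hat\phi(\xi)=0$ for $2\xi_0\le|\xi|\le\pi$, and
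- $\sum_k|\phi(k+1)-\phi(k)|\le1/20$.

For a finitely supported function $r$ on the lattice, put $(\mathcal Lr)_j=\sum_k\phi(3j-k)\,r(\rho+k)$.

Suppose that the speeds before time $t$ are fixed, and let $u\in[0,1]^J$. For $j\in J$ and $y\in I_j$, define

$$r_t^u(y)=\Pr[\text{chain }j\text{ moves at time }t\text{ under speed }u_j\mid\text{it started at }y]-u_j.$$

Set $r_t^u=0$ outside these cells. The speeds at time $t$ are a solution of

$$u_j=\theta_j-(\mathcal Lr_t^u)_j\qquad(j\in J).\tag{3}$$

**Lemma 2.4.** For each $t\ge\tau$, system (3) has a unique solution with $|u_j-\theta_j|\le\min\{\theta_j,1-\theta_j\}$ for all $j$. With these speeds, $\pi_{j,t}$ is supported at distance less than $3/2$ from $\theta_j(N+t)$.

The points $\theta_j(N+t)$ are at least $3$ apart, so the supports are disjoint. On the support of $\pi_{j,t}$, let $p_t$ be the moving probability of chain $j$. Elsewhere, let $p_t(y)=y/(N+t)$. None of these objects depends on $a$ or on the outcome of the game, so DL-PoS is stateless.

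## 3 Expectational Fairness

### 3.1 Definition of Bias

**Definition 3.1 (Bias).** A lottery has *bias at most $\beta$* if $|\mathbb E[\lambda_{A,k}]-a|\le\beta$ for every admissible $a$ and every $k\ge1$.

Zero bias is the expectational fairness that [10] establishes for ML-PoS, which holds at every horizon.

### 3.2 Expectational Fairness for DL-PoS

**Theorem 3.2.** For $0\le\beta\le\alpha^4$, DL-PoS has bias at most $\beta$.

Equation (3) removes all low frequencies from the error caused by locking, viewed as a function of $X_\tau$. The law of $X_\tau$ has exponentially small Fourier transform at all other frequencies. Hence the error almost cancels in expectation.

### 3.3 Expectational Fairness for General Stateless Lotteries

The next theorem shows that the initial proportional phase cannot be avoided.

**Theorem 3.3 (Rigidity).** Let $26\le x\le F_0\le N/4$, and put $F_t=F_0(1+tw)^{-24}$. Consider a stateless lottery and an integer $k\ge1$. Suppose that, from every initial stake $y\in[x,F_0+1]$, miner $A$ wins each of the first $k$ blocks with a probability that differs from $y/N$ by at most $2^{x-F_0}y/N$. Then

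$$\Big|p_t(y)-\frac y{N+t}\Big|\le2^{\,y-F_t}\,\frac y{N+t}\qquad\text{for all }t<k\text{ and }x\le y\le F_t.$$

If the bias is zero and $\alpha N\ge26$, the theorem applies with $x=\alpha N$, $F_0=N/4$ and every $k$.

Intuitively, a deviation at stake $y$ must be cancelled by an opposite deviation at stake $y+1$. A minority miner loses more often than she wins, so the second deviation must be larger than the first. Deviations therefore grow geometrically in $y$. Since probabilities are bounded, the deviations at small $y$ must be exponentially small.

**Remark.** Rigidity fails near share $1/2$. Let $N$ be an integer, and change ML-PoS only at the second block and at integer stakes, by setting

$$p_1(y)=z+(-1)^yz(1-z)\binom{N+1}{y}\Big/\binom{N+1}{\lfloor(N+1)/2\rfloor},\qquad z=\frac y{N+1}.$$

The added term is proportional to $(-1)^y\binom{N-1}{y-1}$. From every integer initial stake $x$ it has mean zero, because $(N-x)\binom{N-1}{x-1}=x\binom{N-1}{x}$. This lottery has zero bias, although it deviates from proportionality by about $1/4$ near $z=1/2$.

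## 4 Robust Fairness

### 4.1 Definition of Robust Fairness

We use the notion of [10] and require it for all admissible shares.

**Definition 4.1.** A lottery is *$(\varepsilon,\delta)$-fair after $n$ blocks* if $\Pr[|\lambda_{A,n}-a|\le\varepsilon a]\ge1-\delta$ for every admissible $a$.

Put $V=\min\{\alpha R_n,\ln(1/\beta)\}$, where $\ln(1/0)=\infty$. The next two theorems hold for suitable absolute constants $c,C>0$ in the range

$$0<\alpha\le1/5,\qquad0\le\beta\le\alpha^4,\qquad e^{-cV}\le\delta\le1/10.\tag{4}$$

### 4.2 Robust Fairness for DL-PoS

**Theorem 4.2.** Under (4), DL-PoS is $(\varepsilon,\delta)$-fair after $n$ blocks with

$$\varepsilon=C\,\frac{\sqrt{V\ln(1/\delta)}}{\alpha R_n}.$$

DL-PoS does not depend on $n$ or $\delta$, so one lottery attains this bound for all of them.

### 4.3 Robust Fairness for General Stateless Lotteries

**Theorem 4.3.** Assume (4). If a stateless lottery has bias at most $\beta$ and is $(\varepsilon,\delta)$-fair after $n$ blocks, then

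$$\varepsilon\ge c\,\frac{\sqrt{V\ln(1/\delta)}}{\alpha R_n}.$$

By rigidity, the lottery imitates ML-PoS until the smallest miner has won order $V$ blocks. By then, initial stakes that differ by about $\sqrt V$ rewards can no longer be told apart. No later rule can undo this.

The table lists the optimal error for fixed $\alpha\le1/5$ and $\delta\le1/10$, as $w\to0$ with $n\ge1/w$.

| Permitted bias $\beta$ | Optimal $\varepsilon$ |
|---|---|
| $0$, or $e^{-\Omega(1/w)}$ | $\Theta(\sqrt w)$ |
| $\exp(-w^{-\gamma})$, fixed $\gamma\in(0,1)$ | $\Theta(w^{1-\gamma/2})$ |
| $w^k$, fixed $k>0$ | $\Theta(w\sqrt{\ln(1/w)})$ |

### 4.4 Robust Fairness for ML-PoS

With zero bias, ML-PoS is optimal up to a constant factor. For small miners, even the constant is asymptotically optimal. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.4.** Fix $\alpha\in(0,1/5]$ and $\delta\in(0,1)$. Let $w\to0$ and $nw\to\infty$, and put

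$$\varepsilon_{\rm ML}=\Phi^{-1}(1-\delta/2)\sqrt{w(1-\alpha)/\alpha}.$$

ML-PoS is $((1+o(1))\varepsilon_{\rm ML},\delta)$-fair after $n$ blocks. Every stateless lottery with zero bias that is $(\varepsilon,\delta)$-fair after $n$ blocks satisfies

$$\varepsilon\ge\Big(\sqrt{1-(4\alpha)^{1/25}}-o(1)\Big)\,\varepsilon_{\rm ML}.$$

## 5 Discussion

### 5.1 Protocols with State

The lower bounds need statelessness, and a single extra bit defeats them.

**Proposition 5.1.** There is a two-miner protocol that stores one bit besides the stakes and the block height, has zero bias, and always satisfies $|\lambda_{A,n}-a|<1/n$.

Reward withholding [10, Section 6.3] stores pending rewards, so it also lies outside our class. Theorem 4.3 shows that some such departure is necessary. In our model, beating ML-PoS by more than a constant factor requires extra state, different rewards, or nonzero bias.

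### 5.2 Extension to Multiple Miners

The lower bounds apply to any stateless multi-miner protocol whose guarantees cover the case of two miners. We do not prove them for protocols that serve only stake distributions without a majority holder. Our construction is for two miners.

### 5.3 Practicality

DL-PoS shows what the two fairness criteria permit, and is not a deployment proposal. Its winning probabilities are often $0$ or $1$, which makes proposers predictable. It relies on passive miners and has no defence against splitting accounts. We have not optimized the constants or run experiments.

## 6 Related Work

**Incentive and Fairness.** The model, the two criteria and condition (1) come from Huang et al. [10]. Fanti et al. [4] optimize the reward schedule for the proportional lottery. Roşu and Saleh [14] and Tang [16] study the stability of shares under that lottery. Tang's results include a Chebyshev bound of order $w/(a\varepsilon^2)$ and anti-concentration for small investors. Naderi et al. [13] make the variance vanish by paying all miners amounts tied to their recorded initial stakes. All of these works keep proportional selection. We know of no earlier lower bound on robust fairness over all stateless lotteries in terms of their bias.

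Chen et al. [2] and Leshno and Strack [11] characterize proportional selection in a single round, using axioms about splitting and merging. Theorem 3.3 instead derives approximate proportionality from expectational fairness over time.

**Apportionment.** Grimmett [8], Gölz et al. [6] and Cembrano et al. [1] study randomized allocations that are proportional in expectation and always close to their quotas. These methods are given the entitlements, whereas a stateless lottery must infer them from stakes that it keeps changing. On two adjacent points, our quantile rule is the familiar randomized rounding from this literature. Proposition 5.1 is a direct application of it.

**Urns and Quantization.** Stateless lotteries are time-dependent versions of the urns of Hill, Lane and Sudderth [9]. Adding noise before rounding to suppress bias is classical dithering [15]. Moving rounding error to high frequencies is noise shaping, where exponential accuracy is known for sigma-delta quantization [7]. We borrow both ideas. The difficulty here is to realize them at every horizon with a process that can only add stake and has no other memory. Once rigidity is established, our lower bounds use Le Cam's two-point method [3].

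## 7 Conclusion

For two passive miners and a constant reward, we have determined the trade-off between expectational and robust fairness over all stateless lotteries, up to constants in the range (4). Exact expectational fairness makes the quadratic dependence on $\varepsilon$ in (1) unavoidable. A polynomially small bias makes it nearly linear. The corresponding trade-offs for many small miners and for unpredictable lotteries remain open.

## A Missing Proofs

Constants are chosen in the order $\xi_0$ and $\phi$, then $C_0$, then $c$ and $C$.

### Proof of Lemma 2.2

Freedman's inequality [5] concerns a martingale that starts at $0$, has increments of absolute value at most $1$, and has total conditional variance at most $v$. It states that the martingale reaches absolute value $h$ with probability at most $2\exp(-h^2/(2v+2h/3))$.

Apply it to $N(Z_i-a)$, stopped when its absolute value first reaches $h$. The increments are bounded by $1$. Before stopping we have $Z_{i-1}\le2a$, so the total conditional variance is at most

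$$2a\sum_{i=1}^t\frac{N^2}{(N+i)^2}\le2aN^2\Big(\frac1N-\frac1{N+t}\Big)=2aR_t.\qquad\square$$

### Proof of Lemma 2.3

Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Set $\hat\phi(\xi)=3\chi(\xi/\xi_0)/(1+2\cos\xi)$ for $|\xi|<2\xi_0$, and set it to zero elsewhere on $[-\pi,\pi]$. This function is smooth and even, so $\phi$ is real and decays rapidly.

The difference sequence of $\phi$ has transform $(e^{\mathrm i\xi}-1)\hat\phi(\xi)$. This transform is supported on an interval of length $4\xi_0$, is $O(\xi_0)$, and has second derivative $O(1/\xi_0)$. Fourier inversion and two integrations by parts give

$$|\phi(k+1)-\phi(k)|=O(\min\{\xi_0^2,k^{-2}\}).$$

The sum over $k$ is $O(\xi_0)$, which is at most $1/20$ for small $\xi_0$. $\square$

### Proof of Lemma 2.4

**Step 1: for any speeds, $\pi_{j,t}$ lies within $4/3$ of its mean.** We claim that $\pi_{j,t}$ always has one of two forms:

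- it is supported on at most two adjacent points; or
- it is supported on three consecutive points, and both end masses are at most $1/3$.

It starts in the second form. The first form is preserved, because the upper point moves only if the lower point is emptied. In the second form, let the masses be $(q_0,q_1,q_2)$ and let the speed be $u$.

- If $u<q_0$, the new masses are $(q_0-u,\ q_1+u,\ q_2)$.
- If $q_0\le u\le1-q_2$, only the upper two points remain.
- If $u>1-q_2$, the support shifts by one and the masses are $(q_0,\ q_1+1-u,\ q_2-1+u)$.

This proves the claim. In the second form, the mean is within $|q_2-q_0|\le1/3$ of the middle point. The bound $4/3$ follows.

**Step 2: the filter is small.** Call $r$ *balanced* if it sums to zero on every cell. Put

$$\kappa_l=|\phi(3l+1)-\phi(3l)|+|\phi(3l-1)-\phi(3l)|.$$

Then $\sum_l\kappa_l\le1/20$, and $\kappa^*=\sum_l|l|\kappa_l$ is a finite absolute constant. For balanced $r$, we may subtract $\phi(3j-3i)$ from the coefficients on each cell $I_i$. This gives

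$$|(\mathcal Lr)_j|\le\sum_i\kappa_{j-i}\max_{I_i}|r|\le\|r\|_\infty/20.\tag{5}$$

**Step 3: the speeds exist.** Consider the three moving probabilities of chain $j$ at time $t$, conditioned on its three starting points. Each is nondecreasing in $u_j$, and they sum to $3u_j$. Hence $r_t^u$ is balanced, and on $I_j$ it is a $2$-Lipschitz function of $u_j$. It vanishes there when $u_j\in\{0,1\}$. Therefore $|r_t^u|\le2\min\{u_j,1-u_j\}$ on $I_j$.

Put $\omega_j=\min\{\theta_j,1-\theta_j\}$, and let $\mathcal B\subseteq[0,1]^J$ be the box defined by $|u_j-\theta_j|\le\omega_j$. For $u\in\mathcal B$ and $i,j\in J$,

$$\max_{I_i}|r_t^u|\le4\omega_i\le4\omega_j+12|i-j|/M.$$

For large $C_0$ we have $M\omega_j\ge\alpha N-1\ge\alpha\tau-1\ge C_0-1\ge15\kappa^*$. So (5) gives

$$|(\mathcal Lr_t^u)_j|\le\omega_j/5+12\kappa^*/M\le\omega_j.$$

Thus the right side of (3) maps $\mathcal B$ into itself. By (5), this map is $1/10$-Lipschitz in the maximum norm, so it has a unique fixed point. Write $r_t$ for $r_t^u$ at that point.

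**Step 4: the corrections do not accumulate.** The mean of $\pi_{j,t}$ is $m_{j,t}=y_j+\sum_{s=\tau}^{t-1}u_{j,s}$. By (3) and linearity,

$$m_{j,t}-\theta_j(N+t)=-\Big(\mathcal L\sum_{s=\tau}^{t-1}r_s\Big)_j.$$

For $y\in I_j$, let $m_t(y)$ be the mean of chain $j$ at time $t$, given that it started at $y$. Then

$$\sum_{s=\tau}^{t-1}r_s(y)=(m_t(y)-m_{j,t})-(y-y_j).$$

This function is balanced, and by Step 1 it is at most $7/3$ in absolute value. Now (5) yields $|m_{j,t}-\theta_j(N+t)|\le7/60$. Finally, $4/3+7/60<3/2$. $\square$

### Proof of Theorem 3.2

It suffices to show that $A$ wins each block with probability within $\beta$ of $a$. During the ML-PoS phase this probability is exactly $a$. So assume that $\beta>0$ and $\tau\le N$, and consider block $t+1$ with $t\ge\tau$. Implied constants in this proof do not depend on $C_0$.

Let $j(k)$ be the index of the cell that contains $\rho+k$, and define

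$$D(k)=r_t(\rho+k)-(\mathcal Lr_t)_{j(k)}\qquad(k\in\mathbb Z).$$

This sequence is summable, and $\|D\|_\infty\le2$. Given $X_\tau=y=\rho+k$, miner $A$ wins the block with probability $u_{j(k),t}+r_t(y)$. By (3), this equals

$$\theta_{j(k)}+D(k)=\frac yM+D(k)-\frac2{\sqrt3M}\sin\frac{2\pi k}3.\tag{6}$$

Since $\mathbb E[X_\tau/M]=a$, it remains to bound the means of the last two terms.

View $r_t$ as a sequence in $k$. We obtain the sequence $(\mathcal Lr_t)_{j(k)}$ by multiplying $\phi*r_t$ by the indicator of $3\mathbb Z$, and then convolving with the indicator of $\{-1,0,1\}$. Hence

$$\hat D(\xi)=\hat r_t(\xi)-\frac{1+2\cos\xi}3\sum_{l=-1}^1(\hat\phi\,\hat r_t)\Big(\xi+\frac{2\pi l}3\Big).$$

For $|\xi|\le\xi_0$, only the term $l=0$ survives, and Lemma 2.3 gives $\hat D(\xi)=0$.

The law of $X_\tau-\rho$ is a mixture, over $\Theta=\theta$, of the laws $\nu_\theta$ of $k_0+\mathrm{Bin}(\tau,\theta)$, where $k_0=X_0-\rho$. Fix a smooth even $2\pi$-periodic function $\psi$ that vanishes for $|\xi|\le\xi_0/2$ and equals $1$ for $\xi_0\le|\xi|\le\pi$. Define $g$ by $\hat g=\psi\hat\nu_\theta$. Since $\psi\hat D=\hat D$, Parseval's identity gives

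$$\Big|\sum_k\nu_\theta(k)D(k)\Big|=\Big|\sum_kg(k)D(k)\Big|\le2\|g\|_1.$$

Put $\Psi(\xi)=\psi(\xi)(1-\theta+\theta e^{-\mathrm i\xi})^\tau$. Cauchy–Schwarz with weights $1+(k-k_0)^2$, followed by Parseval's identity, shows that $\|g\|_1=O(\|\Psi\|_\infty+\|\Psi'\|_\infty)$. Moreover,

$$|1-\theta+\theta e^{-\mathrm i\xi}|^2=1-2\theta(1-\theta)(1-\cos\xi).$$

Thus $\|g\|_1=O(\tau e^{-\Omega(\tau\theta(1-\theta))})$. Taking $\xi=2\pi/3$ gives the same bound for the mean of the sine term in (6).

Apply Lemma 2.2 to each miner, with $h$ equal to half her initial stake, and let $t\to\infty$. It shows that $\Theta\in[\alpha/2,1-\alpha/2]$ except with probability $4e^{-\alpha N/18}$. On that interval, $\Theta(1-\Theta)\ge\alpha/4$. Since $N\ge\tau$, the total error is

$$O(\tau e^{-\Omega(\alpha\tau)})=O(\alpha^{-1}e^{-\Omega(\alpha\tau)})=O(\alpha^{-1}\beta^{\Omega(C_0)}).$$

Because $\beta\le\alpha^4\le5^{-4}$, this is at most $\beta$ when $C_0$ is large. $\square$

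### Proof of Theorem 3.3

For $t\le i<k$, let $v_t^i(y)$ be the probability that $A$ wins block $i+1$ when the game is started from $X_t=y$. In particular, $v_t^t=p_t$. Put

$$e_t^i(y)=v_t^i(y)-\frac y{N+t},\qquad H_t(y)=2^{\,y-F_t}\frac y{N+t}.$$

We prove the following for all $t\le i<k$ and $y\in[x,N+t]$:

- **(a)** $e_t^i(y)\ge-H_t(y)$;
- **(b)** $e_t^i(y)\le H_t(y)$, provided that $y\le F_t+1$.

The case $i=t$ gives the theorem. Note that (a) is automatic when $y\ge F_t$, because $v_t^i\ge0$. For $t=0$, the remaining cases follow from the hypothesis.

Assume (a) and (b) at time $t$, and fix $i\ge t+1$. At time $t+1$ there is nothing to prove for $y>F_{t+1}+1$. We proceed downward in $y$, in unit steps. So let $x\le y\le F_{t+1}+1$, and assume both statements at $(t+1,y+1)$.

Write $T=N+t$ and $p=p_t(y)$. Statelessness gives $v_t^i(y)=(1-p)v_{t+1}^i(y)+p\,v_{t+1}^i(y+1)$. This rearranges to

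$$(1-p)\,e_{t+1}^i(y)=e_t^i(y)-\frac{e_t^t(y)}{T+1}-p\,e_{t+1}^i(y+1).\tag{7}$$

By induction, $|e_t^i(y)|$ and $|e_t^t(y)|$ are at most $H_t(y)$. We claim that

$$\frac{T+2}{T+1}H_t(y)+pH_{t+1}(y+1)\le(1-p)H_{t+1}(y).\tag{8}$$

The claim implies $p<1$, and it completes the induction as follows. Statement (b) at $(t+1,y)$ follows from (7), (8) and statement (a) at $(t+1,y+1)$. For statement (a), we may assume $y<F_{t+1}$. Then (b) applies at $(t+1,y+1)$, and (7) and (8) give the required bound.

To prove (8), put $G=2^{F_t-F_{t+1}}$. After division by $2^{y-F_t}y/(T+1)$, it becomes

$$1+\frac2T+pG\,\frac{3y+2}y\le G.\tag{9}$$

We have $p\le(1+2^{y-F_t})y/T$ and $G\,2^{y-F_t}\le2$, so $pG\le(G+2)y/T$.

Put $s=3.2F_{t+1}/T$, so that $s\le0.8$. Since $F_{t+1}\ge y-1\ge25$, we have $2/T\le(3y+2)/T\le s$. The left side of (9) is therefore at most $1+3s+sG$, and it suffices to show that $G\ge(1+3s)/(1-s)$.

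By convexity, $-\ln(1-s)\le2.1s$ on $[0,0.8]$. Hence $\ln\frac{1+3s}{1-s}\le5.1s$. On the other hand, $F_t/F_{t+1}=(1+1/T)^{24}\ge1+24/T$, so

$$\ln G\ge24\ln2\cdot F_{t+1}/T=(7.5\ln2)\,s\ge5.1s.\qquad\square$$

### Proof of Theorem 4.2

Let $t$ be the number of blocks among the first $n$ that follow ML-PoS. Then $R_t\le R_n$. If $\beta>0$, we also have $R_t\le\min\{t,N\}\le\tau$. Hence $\alpha R_t\le C_1V$, where $C_1=C_0+1$. Put

$$h=\sqrt{(4C_1+1)(a/\alpha)V\ln(2/\delta)}.$$

By (4), $\ln(2/\delta)\le2cV$. For small $c$ it follows that $h\le(a/\alpha)V\le aN$, and so $4aR_t+h\le(4C_1+1)(a/\alpha)V$. Lemma 2.2 now gives $N|Z_t-a|\le h$ with probability at least $1-\delta$.

If $t<n$, then $t=\tau$ and $X_\tau\in I_j$ for some $j\in J$. By Lemma 2.4,

$$N|Z_n-Z_\tau|\le N|Z_n-\theta_j|+N|\theta_j-Z_\tau|\le5/2.$$

By (2), the relative error is at most $(h+5/2)/(aR_n)$ with probability at least $1-\delta$. Since $a\ge\alpha$ and $V\ln(1/\delta)\ge1$, this is the stated bound. $\square$

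### A lemma for the lower bounds

By (2), the outcome from initial stake $s$ has relative error at most $\varepsilon$ exactly when $NZ_n$ lies in the *fair interval*

$$U_s=[\,s-\varepsilon swR_n,\ s+\varepsilon swR_n\,].$$

Fix $t\le n$. Let $P_s$ and $Q_s$ be the laws of $X_t$ from $X_0=s$ under the given stateless lottery and under ML-PoS, respectively. Write $\mathrm{ov}(P,P')=\sum_y\min\{P(y),P'(y)\}$.

**Lemma A.1.** If $s<s'$ and $U_s\cap U_{s'}=\emptyset$, then

$$\Pr\nolimits_s[NZ_n>\max U_s]+\Pr\nolimits_{s'}[NZ_n<\min U_{s'}]\ge\mathrm{ov}(P_s,P_{s'}).$$

*Proof.* Let $q(y)$ be the probability that $NZ_n>\max U_s$ when the game is started from $X_t=y$. It does not depend on the initial stake. The left side is at least $\sum_y[P_s(y)q(y)+P_{s'}(y)(1-q(y))]$, which is at least the overlap. $\square$

The law $Q_s$ is a shifted beta-binomial law. For $y-s\in\{0,\dots,t\}$,

$$Q_s(y)=\frac{t!\,\Gamma(N)\Gamma(y)\Gamma(N+t-y)/\Gamma(N+t)}{\Gamma(y-s+1)\,\Gamma(t-y+s+1)\,\Gamma(s)\,\Gamma(N-s)}.\tag{10}$$

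Its mean is $s(1+tw)$, and its variance is $t\,sw(1-sw)(N+t)/(N+1)$.

### Proof of Theorem 4.3

By (4), $V\ge(\ln10)/c$. So $V$ exceeds any required absolute constant when $c$ is small. Put

$$x=\alpha N,\qquad F_0=x+V/4,\qquad t=\lfloor V/(1000\alpha)\rfloor,\qquad\mu=\alpha t.$$

Then $V\le x$, $F_0\le5x/4\le N/4$, $t\le\min\{n,N\}$ and $V/2000\le\mu\le V/1000$.

**Step 1: the lottery imitates ML-PoS.** Miner $A$ wins block $i\le t$ with probability $i\,\mathbb E[\lambda_{A,i}]-(i-1)\mathbb E[\lambda_{A,i-1}]$. For admissible $a$, its relative deviation from $a$ is at most

$$2t\beta/\alpha\le V\beta/\alpha^2\le V\sqrt\beta\le Ve^{-V/2}\le2^{-V/4}.$$

So Theorem 3.3 applies with $k=t$. For $i\le t$,

$$F_i\ge F_0(1-24tw)\ge F_0-30\mu\ge x+0.22V.$$

Put $\eta=2^{-V/10}$. At stakes in $[x,x+V/10]$, during the first $t$ blocks, the winning probability is at least $1-\eta$ times its ML-PoS value. That value is at most $1.1\alpha$. Hence the losing probability is at least $1-2\alpha\eta$ times its ML-PoS value.

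Stakes never decrease. A path that starts and ends in this range therefore stays in it and has at most $V/10$ wins. Comparing probabilities path by path gives

$$P_s(y)\ge(1-\eta V)\,Q_s(y)\ge0.99\,Q_s(y)\qquad(x\le s\le y\le x+V/10).\tag{11}$$

**Step 2: nearby initial stakes are confused.** Let $h=\lfloor\sqrt{\mu\ln(1/\delta)/48}\rfloor$. For small $c$, condition (4) gives $1\le h\le\mu/8$. Let

$$W=\{y\in x+\mathbb Z:\ \mu/2\le y-x\le2\mu\}.$$

Under $Q_{x+h}$, the variable $X_t-x$ has mean in $[\mu,5\mu/4]$ and variance at most $3\mu$. Chebyshev's inequality gives $Q_{x+h}(W)\ge1-12/\mu\ge0.99$.

Fix $y\in W$, and regard (10) as a function of real $s\in[x,x+2h]$. The four arguments in its denominator are all at least $\mu/4+1$. Also,

$$(\ln\Gamma)''(u)=\sum_{i\ge0}(u+i)^{-2}\le1/(u-1).$$

So the logarithm of (10) has second derivative at least $-16/\mu$ in $s$. Consequently,

$$\sqrt{Q_x(y)Q_{x+2h}(y)}\ge e^{-8h^2/\mu}Q_{x+h}(y).$$

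By Cauchy–Schwarz and (11),

$$\mathrm{ov}(P_x,P_{x+2h})\ge\frac12\Big(\sum_{y\in W}\sqrt{P_x(y)P_{x+2h}(y)}\Big)^2\ge0.48\,e^{-16h^2/\mu}\ge0.48\,\delta^{1/3}>2\delta.$$

The last inequality uses $\delta\le1/10$.

**Step 3: conclusion.** The initial stakes $x$ and $x+2h$ both give admissible shares. By Lemma A.1 and $(\varepsilon,\delta)$-fairness, their fair intervals must meet. Thus

$$2h\le\varepsilon(2x+2h)wR_n\le3\varepsilon\alpha R_n.$$

Since $h=\Omega(\sqrt{V\ln(1/\delta)})$, the theorem follows. $\square$

### Proof of Theorem 4.4

Under ML-PoS, $(\Theta-a)/\sqrt{a(1-a)w}$ is asymptotically standard normal, uniformly over admissible $a$. Also, $\mathbb E[(\lambda_{A,n}-\Theta)^2]\le1/n=o(w)$. The ratio $(1-a)/a$ is largest at $a=\alpha$, and the first assertion follows.

For the lower bound, fix $1<K<(4\alpha)^{-1/25}$ and $0<\zeta<\Phi^{-1}(1-\delta/2)$. Choose an integer $m$ with $2m\,\Phi(-\zeta)>(m+1)\delta$. Put

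$$t=\lfloor(K-1)N\rfloor,\qquad\sigma^2=N\alpha(1-\alpha)(1-1/K),\qquad h=\lfloor2\zeta\sigma\rfloor.$$

Consider the initial stakes $s_i=\alpha N+ih$ for $0\le i\le m$. For small $w$, they give admissible shares and $t\le n$.

By the central limit theorems for the beta and binomial laws, $(X_t-Ks_i)/(K\sigma)$ is asymptotically standard normal under $Q_{s_i}$. By (10), the ratio $Q_{s_{i+1}}(y)/Q_{s_i}(y)$ is nondecreasing in $y$. Therefore

$$\mathrm{ov}(Q_{s_i},Q_{s_{i+1}})=\min_z\big(Q_{s_i}[X_t>z]+Q_{s_{i+1}}[X_t\le z]\big)\longrightarrow2\Phi(-\zeta).$$

Choose $\gamma$ with $\alpha K<\gamma<K^{-24}/4$. Apply Theorem 3.3 with $x=\alpha N$ and $F_0=N/4$. During the first $t$ blocks, at stakes in $[\alpha N,\gamma N]$, the winning probabilities of the given lottery and of ML-PoS differ by at most $2^{-\Omega(N)}$. ML-PoS started from $s_i$ stays in this range with probability $1-o(1)$. Coupling the two games block by block shows that $P_{s_i}$ and $Q_{s_i}$ have total variation distance $o(1)$. Hence $\mathrm{ov}(P_{s_i},P_{s_{i+1}})\to2\Phi(-\zeta)$.

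Suppose that $U_{s_i}$ and $U_{s_{i+1}}$ are disjoint for every $i<m$, and sum Lemma A.1 over these pairs. Each upper or lower failure probability occurs at most once, so

$$(m+1)\delta\ge2m\,\Phi(-\zeta)-o(1).$$

For small $w$, this contradicts the choice of $m$. So two consecutive fair intervals meet, which gives $h\le(2+o(1))\varepsilon\alpha N$. Equivalently,

$$\varepsilon\ge(1-o(1))\,\zeta\sqrt{(1-1/K)\,w(1-\alpha)/\alpha}.$$

Letting $K$ and $\zeta$ approach their upper limits completes the proof. $\square$

### Proof of Proposition 5.1

Run the quantile rule with constant speed $a$, starting from the point mass at $aN$. By Step 1 in the proof of Lemma 2.4, the law of $X_t$ stays on at most two adjacent points. Its mean is $aN+at$, so $X_t-aN\in\{\lfloor at\rfloor,\lceil at\rceil\}$. This gives zero bias and $|\lambda_{A,n}-a|<1/n$.

To implement the rule, store the bit $b_t=X_t-aN-\lfloor at\rfloor$, with $b_0=0$. The map $a\mapsto aN+\lfloor at\rfloor$ is strictly increasing, so $t$ and $X_t-b_t$ determine $a$. The protocol can therefore compute the next winning probability and, after the draw, the next bit. $\square$
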